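\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}[section]

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\veps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Gap}{\textup{\texttt{Gap}}}
\newcommand{\Reg}{\textup{\texttt{Reg}}}
\newcommand{\Rem}{\textup{\texttt{r}}}
\newcommand{\step}[1]{\medskip\noindent$\boldsymbol{#1^o}.$}

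\title{A Short Analysis of Sampled Primal-Dual Algorithms\\ for Multiclass Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the duality gap bound of Babichev, Ostrovskii and Bach for stochastic mirror descent in $\ell_1$-regularized multiclass classification. The algorithm, the stepsize and the constants are unchanged, and both sampling schemes are covered at once. The proof has two ingredients: (i)~the norm of a sampled gradient does not depend on the draw; (ii)~the random best response can be replaced with its conditional mean. It needs neither variance estimates nor auxiliary iterates. One clause of the original statement, that the $O(1/T)$ remainder vanishes for the hinge loss, is false: we find the sharp remainder, and show that shifting the average by one step removes it for every loss. We also derive the $O(d+n+k)$ iteration cost from a single invariant.
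\end{abstract}

\section{Introduction}
\label{sec:intro}

We revisit the randomized algorithms of \citet{BOB} for linear classification with $n$ examples, $d$ features and $k \ge 2$ classes. Let $X \in \R^{n \times d}$, $X \neq 0$, have the feature vectors $x_j$ as rows, and let $Y \in \R^{n \times k}$ have the labels $y_j \in \{e_1,\dots,e_k\}$ as rows. With $\lambda \ge 0$ and the entrywise norm $\|\cdot\|_1$, the training problem is
\begin{equation}
\label{eq:erm}
\min_{U \in \R^{d \times k}} \frac1n \sum_{j=1}^n \ell(U^\top x_j, y_j) + \lambda \|U\|_1,
\qquad
\ell(u,y) = \max_{v \in \Delta_k} \big\{ (v-y)^\top u - \ff(v,y) \big\}.
\end{equation}
Here $\Delta_k$ is the probability simplex, and $\ff(\cdot,y)$ is convex and continuous on it. Such Fenchel-Young losses \citep{BMN} include the softmax loss, with $\ff(v,y) = \sum_l v_l \log v_l$, and the hinge loss, with $\ff(v,y) = v^\top y - 1$.

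\citet{BOB} write \eqref{eq:erm} as a saddle-point problem and run entropic mirror descent on it, estimating the two matrix products in the gradient by \emph{partial} or \emph{full} sampling. Their main result (Theorem~3.1 and Corollary~3.1 there) bounds the expected duality gap after $T$ steps by
\[
(16.2\,a + 8\,b)\, \frac{R \log(2dk)}{\sqrt T} + \frac{\Rem}{T},
\]
where $R$ is the $\ell_1$-radius of a solution, and
\begin{equation}
\label{eq:abr}
a := \max_{i} \frac{\|X(:,i)\|_2}{\sqrt n}, \qquad
b := \frac1n \sum_{j=1}^n \|x_j\|_\infty, \qquad
\Rem := \sup_{y \in \Delta_k} \Big\{ \ff(\one/k, y) - \min_{v \in \Delta_k} \ff(v,y) \Big\}.
\end{equation}

Their proof builds a joint primal-dual geometry, proves a deterministic theorem and then a stochastic one, and computes an operator norm. It then bounds the variance of each scheme through extremal problems for mixed norms. One further step is needed to complete it. In the proof of their Theorem~B.2, a noise term is discarded as having zero mean. This is valid for a fixed comparison point, but the point that attains the duality gap depends on the noise.

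\paragraph{Contributions and Outline.}
We derive the result from two facts.
\begin{itemize}
\item A regret bound for \emph{one} player against a random comparison point (Sec.~\ref{sec:md}). Conditioning that point on the past gives a bound in terms of the size of the gradient estimates alone. The estimation error never appears, so there is no variance to control.
\item A one-line computation of that size, common to both sampling schemes (Sec.~\ref{sec:sampling}).
\end{itemize}
Adding the regrets of the two players gives Theorem~\ref{th:main}, which contains both inequalities of the original theorem, for both schemes. The only assertion that we do not recover is that $\Rem$ may be replaced with zero for the hinge loss. That assertion is false, and the value $\Rem = 1/k$ given by \eqref{eq:abr} is sharp (Remark~\ref{rem:hinge}). It becomes true, for all losses, if one averages the iterates $1,\dots,T$ instead of $0,\dots,T-1$. Sec.~\ref{sec:sublinear} treats the sublinear implementation. The proofs, given in the appendices, use only elementary convexity and conditional expectation.

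\paragraph{Related Work.}
Sampled multiplicative updates for matrix games go back to \citet{GK}; see also \citet{JN}. Sampling rank-one terms in proportion to their norms is classical \citep{DKM}. The usual treatment of a random comparison point is that of \citet{NJLS}: one runs a second, ``ghost'' mirror descent on the estimation errors and bounds its regret through their variance. It remains the standard tool \citep{NO,AGD}; \citet{BL} use instead a separate inequality for the sum of the errors. Either device completes the proof of \citet{BOB}, at the price of one more lemma and one more term in the bound. We know of no other proof of their theorem.

The deterministic step of our regret bound is the usual analysis of composite mirror descent \citep{CT,BT,DSST}. The bound on the variation of a martingale that we use is also known: see \citet{Ney} for the simplex and \citet[Thm.~3]{LS} for general potentials; the idea can be traced to \citet{Pis}. Following the conditional mean of the optimal action is borrowed from Bayesian regret analysis \citep{RVR,LS}. Our contribution is to apply it to the best response in the duality gap, where it replaces both the ghost sequence and the variance analysis.

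\section{Mirror Descent against a Random Comparison Point}
\label{sec:md}

\paragraph{Preliminary Reductions.}
We work in the setting of \citet{BOB}, whose assumption $\|U^*\|_1 = R > 0$ we relax slightly.
\begin{ass}
\label{ass:radius}
Problem \eqref{eq:erm} has a minimizer $U^*$ with $0 < \|U^*\|_1 \le R$.
\end{ass}
Let $\wh X = [X, -X]$ and $\UU = \{U \in \R_+^{2d \times k} : \|U\|_1 \le R\}$, and let $\VV$ be the set of $n \times k$ matrices with rows $v_j \in \Delta_k$. With the entrywise inner product, the saddle-point objective on $\UU \times \VV$ is
\[
f(U,V) = \Psi(U,V) + \lambda \|U\|_1 - \FF(V), \quad
\Psi(U,V) = \frac1n \ip{V-Y}{\wh X U}, \quad
\FF(V) = \frac1n \sum_{j=1}^n \ff(v_j,y_j).
\]
The duality gap of $\bar W = (\bar U, \bar V)$ is $\Gap(\bar W) = \max_{V \in \VV} f(\bar U,V) - \min_{U \in \UU} f(U,\bar V)$. Writing $\bar U = [\bar U_1; \bar U_2]$ and splitting $U^*$ into its positive and negative parts, one sees that the gap bounds the suboptimality of $\bar U_1 - \bar U_2$ in \eqref{eq:erm}.

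\subsection{Norms and Potentials}

Let $\|\cdot\|_{p \times q}$ be the $\ell_p$-norm of the vector of $\ell_q$-norms of the rows. We equip $\UU$ with $\|\cdot\|_1$ and $\VV$ with $\|\cdot\|_{2 \times 1}$; the dual norms are $\|\cdot\|_{\infty \times \infty}$ and $\|\cdot\|_{2 \times \infty}$. Put $L = \log(2dk) > 1$ and $\kappa = \log k$, and define
\begin{align*}
\phi_\UU(U) &= R \sum_{i,l} U_{il} \log U_{il}, & U^0 &= \frac{R}{2dk} \one_{2d \times k}, & \Omega_\UU &= R^2 L, \\
\phi_\VV(V) &= \sum_{j,l} V_{jl} \log V_{jl}, & V^0 &= \frac1k \one_{n \times k}, & \Omega_\VV &= n \kappa.
\end{align*}
(The original $\phi_\UU$ differs from this one by a linear term, which does not affect the algorithm.) Let $(\ZZ, \|\cdot\|, \phi, u^0, \Omega)$ stand for either setup, and let $D(z,u) = \phi(z) - \phi(u) - \ip{\nabla \phi(u)}{z-u}$. Call a matrix \emph{positive} if all its entries are. For $z,u \in \ZZ$ with $u$ positive,
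\begin{equation}
\label{eq:geometry}
D(z,u) \ge \tfrac12 \|z-u\|^2, \qquad D(z,u^0) \le \Omega.
\end{equation}
The first bound follows by applying the Cauchy-Schwarz inequality $\sum_i w_i^2/u_i \ge \|w\|_1^2/\|u\|_1$ to the Hessian of $\phi$, row by row in the case of $\VV$. For the second, it suffices by convexity to check the vertices of $\ZZ$, where $D(\cdot,u^0)$ equals $R^2$ or $R^2 L$ for $\UU$, and $n\kappa$ for $\VV$.

\subsection{Composite Mirror Descent for One Player}

Consider successive random draws numbered $0,\dots,T-1$, each with finitely many outcomes, and let $\E_t$ be the expectation conditional on the draws that precede the $t$-th one. The following lemma is proved in Appendix~\ref{app:regret}.

\begin{lemma}
\label{lem:regret}
Let $h$ be convex and continuous on $\ZZ$, and let $\alpha > 0$. Let $\wh g^t$ be a function of the draws $0,\dots,t$ with $\|\wh g^t\|_* \le K$. Put $g^t = \E_t \wh g^t$ and
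\[
u^{t+1} = \argmin_{u \in \ZZ} \Big\{ \ip{\wh g^t}{u} + h(u) + \frac{D(u,u^t)}{\alpha} \Big\}.
\]
Then all $u^t$ are positive, and
\begin{equation}
\label{eq:regret}
\E \max_{z \in \ZZ} \sum_{t=0}^{T-1} \Big[ \ip{g^t}{u^t - z} + h(u^{t+1}) - h(z) \Big]
\le \frac{\Omega}{\alpha} + \frac{\alpha K^2 T}{2} + K \sqrt{2 \Omega T}.
\end{equation}
\end{lemma}

\section{Sampling Schemes and the Accuracy Bound}
\label{sec:sampling}

The algorithm starts from $W^0 = (U^0,V^0)$. Given estimates $\xi^t$ of $\wh X U^t$ and $\eta^t$ of $\wh X^\top (V^t - Y)$, it computes $W^{t+1} = (U^{t+1},V^{t+1})$ by
\begin{equation}
\label{eq:smd}
\begin{aligned}
U^{t+1} &= \argmin_{U \in \UU} \Big\{ \frac1n \ip{\eta^t}{U} + \lambda \|U\|_1 + \frac{D_\UU(U,U^t)}{2 \gamma \Omega_\UU} \Big\}, \\
V^{t+1} &= \argmin_{V \in \VV} \Big\{ -\frac1n \ip{\xi^t}{V} + \FF(V) + \frac{D_\VV(V,V^t)}{2 \gamma \Omega_\VV} \Big\}.
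\end{aligned}
\tag{\textbf{SMD}}
\end{equation}

\subsection{Partial and Full Sampling}

Let $(U,V)$ be the current, positive, iterate and let $B = V - Y$. Set $s = \infty$ for partial sampling and $s = 1$ for full sampling. Both schemes draw a feature $i$ and an example $j$ with probabilities
\[
p_i \propto \|\wh X(:,i)\|_2 \, \|U(i,:)\|_s, \qquad
q_j \propto \|\wh X(j,:)\|_\infty \, \|B(j,:)\|_s.
\]
Partial sampling returns
\begin{equation}
\label{eq:part}
\xi = \frac{\wh X(:,i)\, U(i,:)}{p_i}, \qquad
\eta = \frac{\wh X(j,:)^\top B(j,:)}{q_j}.
\tag{\textbf{Part-SS}}
\end{equation}
Full sampling also draws classes $l$ and $l'$, with probabilities $P_{il} = U_{il}/\|U(i,:)\|_1$ and $Q_{jl'} = |B_{jl'}|/\|B(j,:)\|_1$, and returns
\begin{equation}
\label{eq:full}
\xi = \frac{\wh X(:,i)\, U_{il}\, e_l^\top}{p_i P_{il}}, \qquad
\eta = \frac{\wh X(j,:)^\top B_{jl'}\, e_{l'}^\top}{q_j Q_{jl'}}.
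\tag{\textbf{Full-SS}}
\end{equation}

\begin{proposition}
\label{prop:sampling}
In both schemes, $\xi$ and $\eta$ are unbiased, and for every draw
\[
\|\xi\|_{2 \times \infty} \le a R \sqrt n, \qquad \|\eta\|_{\infty \times \infty} \le 2 b n.
\]
\end{proposition}
\begin{proof}
Each estimate is a random term of the corresponding matrix product divided by its probability, and every non-zero term has positive probability. This gives unbiasedness. Since $\|u v^\top\|_{p \times q} = \|u\|_p \|v\|_q$, the norm of each estimate is the normalizing constant of $p$ or $q$:
\begin{align*}
\|\xi\|_{2 \times \infty} &= \sum_i \|\wh X(:,i)\|_2 \|U(i,:)\|_s \le a R \sqrt n, \\
\|\eta\|_{\infty \times \infty} &= \sum_j \|x_j\|_\infty \|v_j - y_j\|_s \le 2bn. \qedhere
\end{align*}
\end{proof}

\subsection{Convergence Rate}

The stepsize of \citet{BOB} is determined by the two numbers
\[
A := a R \sqrt{5 L \kappa}, \qquad S := R \sqrt{8L(a^2 + b^2) + 4 \kappa a^2}.
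\]
In their notation, $A = \mathcal L \sqrt{5 \Omega_\UU \Omega_\VV}$ and $S^2 = \Omega_\UU \bar\sigma_\VV^2 + \Omega_\VV \bar\sigma_\UU^2$, where $\mathcal L = a/\sqrt n$, $\bar\sigma_\UU^2 = 4a^2R^2/n$ and $\bar\sigma_\VV^2 = 8(a^2+b^2)$. We use only the values of $A$ and $S$, not their interpretation.

\begin{theorem}
\label{th:main}
Run $T \ge 1$ steps of \eqref{eq:smd} with either \eqref{eq:part} or \eqref{eq:full}, and with stepsize $\gamma = 1/(\sqrt{2T} \max\{A,S\})$. Define $\veps_T := 2\sqrt2\,(A+S)/\sqrt T$. Then
\begin{equation}
\label{eq:eps}
\veps_T \le (16.2\,a + 8\,b)\, \frac{R \log(2dk)}{\sqrt T},
\end{equation}
and under Assumption~\ref{ass:radius},
\begin{equation}
\label{eq:main}
\E\, \Gap\Big( \frac1T \sum_{t=0}^{T-1} W^t \Big) \le \veps_T + \frac{\Rem}{T}.
\end{equation}
Moreover, for all $R > 0$ and $\lambda \ge 0$,
\begin{equation}
\label{eq:shifted}
\E\, \Gap\Big( \frac1T \sum_{t=1}^{T} W^t \Big) \le \veps_T.
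\end{equation}
\end{theorem}

See Appendix~\ref{app:main} for the proof, and Appendix~\ref{app:remarks} for exact gradients and the case $U^* = 0$.

\begin{rem}
\label{rem:hinge}
For the hinge loss, $\Rem = 1/k$, and no smaller constant is possible in \eqref{eq:main}. Take $d = 1$, $x_1 = 1$, $x_2 = \dots = x_n = 0$, all labels equal to $e_1$, and $\lambda = 1/(2n)$. Only the first loss in \eqref{eq:erm} depends on $U$. It is at least $\max\{0, 1 - \|U\|_1\}$ and vanishes at $U^* = e_1^\top$, so $U^*$ is optimal and we may take $R = \|U^*\|_1 = 1$. Let $(\bar U,\bar V)$ be the average in \eqref{eq:main}. Replacing rows $2,\dots,n$ of $\bar V$ with $e_2^\top$ leaves $\Psi$ unchanged, whence
\[
\Gap(\bar U,\bar V) \ge \max_{V \in \VV} f(\bar U,V) - f(\bar U,\bar V)
\ge \frac1n \sum_{j \ge 2} \bar V_{j1}
\ge \frac1{nT} \sum_{j \ge 2} V^0_{j1} = \frac{n-1}{n} \cdot \frac{1}{kT}.
\]
On the other hand, $a = n^{-1/2}$ and $b = n^{-1}$, so $\veps_T \to 0$ as $n \to \infty$ with $k$ and $T$ fixed.
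\end{rem}

\section{Sublinear Implementation for the Hinge Loss}
\label{sec:sublinear}

\paragraph{Multiplicative Updates.}
For the hinge loss, $\FF(V) = \ip{Y}{V}/n - 1$, so both problems in \eqref{eq:smd} minimize a linear function plus an entropy. With entrywise product and exponential, let
\begin{equation}
\label{eq:updates}
U' = U^t \circ \exp(-2\gamma R L\, \eta^t / n), \qquad
V' = V^t \circ \exp\big(2 \gamma \kappa\, (\xi^t - Y)\big).
\end{equation}
The optimality conditions say that $V^{t+1}$ is $V'$ with its rows normalized, and that $U^{t+1} = e^{-2\gamma RL(\lambda + \mu)} U'$, where $\mu \ge 0$ is the multiplier of the constraint $\|U\|_1 \le R$. By complementary slackness, the last factor equals $\min\{e^{-2\gamma RL\lambda}, R/\|U'\|_1\}$.

\paragraph{Lazy Iterates and Averages.}
Under \eqref{eq:full}, each of $\xi^t$ and $\eta^t$ has one non-zero column. A step therefore changes at most two entries in each row and then rescales the row. As in \citet{BOB}, we store the scale separately. In place of their record of the last update of each entry, we track the averages by summation by parts, as is done for the averaged perceptron and averaged stochastic gradient descent \citep{Dau,Dek}; see \citet{CJST} for related data structures in matrix games. Counting an elementary function evaluation or a uniform random number as one operation, we obtain the following (see Appendix~\ref{app:impl}).

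\begin{proposition}
\label{prop:cost}
For the hinge loss and \eqref{eq:full}, a step of \eqref{eq:smd} can be performed in $O(d+n+k)$ operations. For either average $(\bar U, \bar V)$ in Theorem~\ref{th:main}, the pair $(\bar U_1 - \bar U_2, \bar V)$, with its first component in sparse form, is obtained with $O(dn + nk + T(d+n+k))$ operations in total, using $O(dn + nk + d \min\{T,k\})$ memory.
\end{proposition}

\section{Conclusion and Perspectives}

The accuracy bound for both sampling schemes follows from one regret inequality and the norm of a rank-one matrix. The conditioning argument behind that inequality uses the entropy only through \eqref{eq:geometry}, so it may shorten other analyses that rely on ghost iterates. It yields bounds in expectation, and we have not investigated whether it has an equally short high-probability version.

\appendix

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:regret}}
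\label{app:regret}

If $u^t$ is positive and $u^{t+1}$ had a zero entry, moving a fraction $\delta$ of the way towards $u^0$ would change the minimized function by at most $c\,\delta \log \delta + O(\delta)$ with $c > 0$. This is negative for small $\delta$, so all iterates are positive.

Let $z$ be a maximizer in \eqref{eq:regret}, viewed as a function of the draws. Replacing it with $(1-\delta) z + \delta u^0$ and letting $\delta \to 0$, we see that it suffices to bound the expected sum for an arbitrary \emph{positive} random $z \in \ZZ$. We use twice the identity
\begin{equation}
\label{eq:three}
D(w,u) - D(w,v) - D(v,u) = \ip{\nabla\phi(v) - \nabla\phi(u)}{w - v},
\end{equation}
which is immediate from the definition of $D$.

\step{1} \emph{Conditioning.}
Put $z^t = \E_t z$, a positive martingale in $\ZZ$. The quantities $g^t$, $u^t$, $z^t$ are known before draw $t$, and $\wh g^t$ is known before draw $t+1$. Hence
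\begin{equation}
\label{eq:key}
\begin{aligned}
\E \ip{g^t}{u^t - z} = \E \ip{g^t}{u^t - z^t} &= \E \ip{\wh g^t}{u^t - z^t} \\
&= \E \ip{\wh g^t}{u^t - z} + \E \ip{\wh g^t}{z^{t+1} - z^t}.
\end{aligned}
\end{equation}

\step{2} \emph{The first term.}
The optimality of $u^{t+1}$ along the segment towards $z$, the convexity of $h$, and \eqref{eq:three} give, for every outcome,
\[
\ip{\wh g^t}{u^{t+1} - z} + h(u^{t+1}) - h(z) \le \frac{D(z,u^t) - D(z,u^{t+1}) - D(u^{t+1},u^t)}{\alpha}.
\]
By \eqref{eq:geometry}, $\ip{\wh g^t}{u^t - u^{t+1}} \le K \|u^t - u^{t+1}\| \le \alpha K^2/2 + D(u^{t+1},u^t)/\alpha$. Adding the two inequalities and summing over $t$,
\begin{equation}
\label{eq:first}
\sum_{t=0}^{T-1} \Big[ \ip{\wh g^t}{u^t - z} + h(u^{t+1}) - h(z) \Big] \le \frac{\Omega}{\alpha} + \frac{\alpha K^2 T}{2}.
\end{equation}

\step{3} \emph{The second term.}
For $(w,v,u) = (z^{t+1},z^t,u^0)$, the right-hand side of \eqref{eq:three} has zero mean. Therefore
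\[
\tfrac12 \E \|z^{t+1} - z^t\|^2 \le \E D(z^{t+1},z^t) = \E D(z^{t+1},u^0) - \E D(z^t,u^0),
\]
and these differences sum to at most $\Omega$ by \eqref{eq:geometry}. By the Cauchy-Schwarz inequality,
\begin{equation}
\label{eq:second}
\sum_{t=0}^{T-1} \E \ip{\wh g^t}{z^{t+1} - z^t} \le K \sum_{t=0}^{T-1} \E \|z^{t+1} - z^t\| \le K \sqrt{2 \Omega T}.
\end{equation}
Together, \eqref{eq:key}--\eqref{eq:second} give \eqref{eq:regret}. \qed

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

Since $\kappa \le L$ and $L > 1$, we have $A \le \sqrt5\, aRL$ and $S \le (\sqrt{12}\,a + \sqrt8\,b) RL$. As $2\sqrt2\,(\sqrt5 + \sqrt{12}) < 16.2$, this proves \eqref{eq:eps}.

\step{1} \emph{Adding the two regrets.}
For $W = (U,V)$, let $H(W) = \lambda \|U\|_1 + \FF(V)$, and put
\[
\Reg := \max_{W \in \UU \times \VV} \sum_{t=0}^{T-1} \Big[ \Psi(U^t,V) - \Psi(U,V^t) + H(W^{t+1}) - H(W) \Big].
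\]
By Proposition~\ref{prop:sampling}, Lemma~\ref{lem:regret} applies to the two lines of \eqref{eq:smd}, with $\alpha = 2\gamma\Omega$ and with $K = 2b$ and $K = aR/\sqrt n$, respectively. The terms $\ip{g^t}{u^t - z}$ are $\Psi(U^t,V^t) - \Psi(U,V^t)$ and $\Psi(U^t,V) - \Psi(U^t,V^t)$, so the two maxima add up to $\Reg$. Denoting the two values of $K\sqrt\Omega$ by $C_\UU = 2bR\sqrt L$ and $C_\VV = aR\sqrt\kappa$, we get
\begin{equation}
\label{eq:sum}
\E\,\Reg \le \frac1\gamma + \gamma T (C_\UU^2 + C_\VV^2) + \sqrt{2T}\, (C_\UU + C_\VV).
\end{equation}
Let $M = \max\{A,S\}$. From $S^2 \ge 2C_\UU^2 + 4C_\VV^2$ and $A = \sqrt{5L}\, C_\VV$ we obtain $C_\UU^2 + C_\VV^2 \le M^2/2$ and $C_\VV \le \frac12 \min\{A,S\}$. Also $aR \le \sqrt{2T}\, C_\VV$, since $2\kappa > 1$. Substituting $\gamma = 1/(M\sqrt{2T})$,
\begin{equation}
\label{eq:room}
\E\,\Reg + 2aR \le \sqrt{2T} \Big[ \Big( 1 + \frac14 + \frac1{\sqrt2} \Big) M + 3 C_\VV \Big] \le 2\sqrt{2T}\,(A+S) = T \veps_T.
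\end{equation}

\step{2} \emph{From regret to the duality gap.}
By convexity, $T$ times the gap of either average is at most the maximum over $W$ of
\[
\sum_t \big[ f(U^t,V) - f(U,V^t) \big] = \sum_t \big[ \Psi(U^t,V) - \Psi(U,V^t) + H(W^t) - H(W) \big],
\]
where $t$ runs over the averaged indices. This differs from the sum in $\Reg$ only by boundary terms. To bound them, note that by the Cauchy-Schwarz inequality,
\begin{equation}
\label{eq:lip}
\tfrac1n \|X^\top B\|_{\infty \times \infty} \le a \quad \text{for every } B \in [-1,1]^{n \times k}.
\end{equation}

For $t = 0,\dots,T-1$, the difference is $H(W^0) - H(W^T) \le \lambda R + \Rem$. By \eqref{eq:lip} with $B = V - Y$, the average loss in \eqref{eq:erm} is $a$-Lipschitz in $\|\cdot\|_1$. Comparing $U^*$ with $0$ gives $\lambda \|U^*\|_1 \le a \|U^*\|_1$, so $\lambda \le a$ under Assumption~\ref{ass:radius}. Now \eqref{eq:room} yields \eqref{eq:main}.

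For $t = 1,\dots,T$, since $\wh X U^0 = 0$, the difference is
\[
\tfrac1n \ip{V - Y}{\wh X U^T} + \tfrac1n \ip{V^0 - V^T}{\wh X U},
\]
which is at most $2aR$ by \eqref{eq:lip}. Now \eqref{eq:room} yields \eqref{eq:shifted}. \qed

\section{Correctness and Cost of the Implementation}
\label{app:impl}

We prove Proposition~\ref{prop:cost}. For each of the $2d+n$ rows of $U$ and $V$, store vectors $w, \zeta \in \R^k$ and scalars $\rho, c, m$ satisfying the invariant
\[
\text{current row} = \rho\, w, \qquad \text{accumulated sum} = c\, w - \zeta, \qquad m = \|w\|_1.
\]
Initially $w$ is the starting row, $\rho = 1$, $c = 0$ and $\zeta = 0$. Three operations, each of cost $O(1)$, maintain the invariant:
\begin{itemize}
\item to change $w_l$ by $\delta$ (keeping it positive), add $\delta$ to $w_l$ and to $m$, and add $c\,\delta$ to $\zeta_l$;
\item to rescale the row, rescale $\rho$;
\item to add the current row to the accumulated sum, add $\rho$ to $c$.
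\end{itemize}
Indeed, the first two leave $cw - \zeta$ unchanged, and the third increases it by $\rho w$. The update \eqref{eq:updates} changes at most two entries per row, and its normalizing factors are computed from the row sums $\rho m$. Accumulating before each update gives the average in \eqref{eq:main}, and accumulating after it gives the one in \eqref{eq:shifted}. All this costs $O(d+n)$ per step.

The row and column norms of $\wh X$ are computed once, in $O(dn)$. The norms $\|U(i,:)\|_1 = \rho m$ and $\|v_j - y_j\|_1 = 2(1 - v_j^\top y_j)$ are available in $O(1)$ each. Thus drawing $i$ and $j$ costs $O(d+n)$, drawing the two classes costs $O(k)$, and forming the non-zero columns of $\xi$ and $\eta$ costs $O(d+n)$.

Finally, we allocate a column of the primal arrays, in $O(d)$, only when it is first modified. Until then its entries are $w_l = R/(2dk)$ and $\zeta_l = 0$. All primal rows share the same $\rho$ and $c$, so an unallocated column of $\bar U$ is constant and cancels in $\bar U_1 - \bar U_2$. At most $\min\{T,k\}$ columns are allocated. Initialization, output and storage therefore take $O(dn + nk + d\min\{T,k\})$. \qed

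\section{Additional Remarks on Theorem~\ref{th:main}}
\label{app:remarks}

\paragraph{Exact Gradients.}
Without sampling, $z^t$ is constant, so the last terms of \eqref{eq:regret} and \eqref{eq:sum} disappear. The value of $C_\VV$ remains valid by Jensen's inequality, and \eqref{eq:lip} allows $C_\UU = aR\sqrt L$. Since $\kappa \ge \log 2$ and $L \ge \log 4$, we have $C_\UU^2 + C_\VV^2 \le A^2/2$ and $aR \le A/2$. With $\gamma = 1/(A\sqrt T)$, the gap in \eqref{eq:main} is then at most $2A/\sqrt T + \Rem/T$. This is Theorem~2.1 of \citet{BOB}, with the same correction for the hinge loss.

\paragraph{The Case $U^* = 0$.}
Assumption~\ref{ass:radius} served only to absorb the term $\lambda R$. Without it, \eqref{eq:main} still holds for the gap of the output $(\bar U_1 - \bar U_2, \bar V)$ in the saddle-point form of \eqref{eq:erm} over the $\ell_1$-ball of radius $R$. Indeed, that gap equals $\Gap(\bar U,\bar V) - \lambda(\|\bar U\|_1 - \|\bar U_1 - \bar U_2\|_1)$. Since $U^0_1 = U^0_2$ and $\|U^0\|_1 = R$, the subtracted quantity is at least $\lambda R/T$.

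\end{document}
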